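# Local plasticity on two timescales drives noisy linear networks to the information limit of unknown Gauss–Markov stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow plasticity can increase the information that a noisy circuit carries about its input, but the plasticity strength may have to be matched to that input, and the optimum may be dynamically unstable. We prove that one fixed rule can find the optimum without knowing the input. We consider $N$ linear noisy neurons, with recurrent couplings of either sign, driven by a stationary Gauss–Markov stimulus. Each connection carries two plastic variables, updated locally with a decreasing learning rate. Two safeguards bound the weights and reset the whole network if activity runs away. For any nonsingular stimulus and noise covariances, and any initial connectivity, stable or not, the couplings converge almost surely and the safeguards eventually stop acting. The mutual information between activity and stimulus then tends to the largest value that any causal system, linear or not, can extract from the same noisy input. If the stimulus covariance is singular, a learned linear readout attains this limit on time average. Conversely, even for one neuron, no slow pair-based rule with a single variable per connection makes the optimum attracting over an open range of stimulus variances and timescales.

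## I. Introduction

A sensory circuit has to represent a changing world with noisy neurons. If it integrates its input too briefly, noise dominates. If it integrates for too long, its activity describes a stimulus that has already gone. The best compromise depends on the statistics of the environment, which the circuit is never told. Whether synapses can find this compromise from locally available signals is a basic question for theories of efficient coding [1].

Barzon, Busiello and Nicoletti studied this question in a linear excitatory–inhibitory circuit with intrinsic noise and a slowly switching input [2,3]. They showed that slow Hebbian or anti-Hebbian modulation of a global gain can bring the circuit to a maximum of the mutual information. However, the required plasticity strength has to be computed from the input statistics, and in part of their phase diagram the maximum is unreachable. They proposed two extensions: plasticity at individual connections, and plasticity on several timescales at once. We show that, for Gauss–Markov stimuli, these two ingredients remove both obstacles.

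For such stimuli the optimal encoder is the Kalman–Bucy filter [4]. Neural circuits that learn filters of this kind have been proposed [5–7], to our knowledge without a global convergence theorem. The guarantees we know from control theory need other resources or hypotheses. Some methods identify the model and then compute its filter [8], or regress on a growing window of stored observations [9]. Pseudo-linear regression converges under a positive-real condition on the unknown system [10]. Online likelihood ascent propagates derivatives of the filter and is guaranteed to approach stationary points [11]. Globally convergent gradient methods use a supervised loss [12] or known stimulus dynamics [13]. Related work on recurrent networks supplies a teacher signal [14] or a target filter [15].

Here the circuit has none of these. Its input pathway is fixed, neurons exchange only their noisy activities, and neither the stimulus dynamics nor the noise covariance is known.

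Section II summarizes the results and Section III defines the model. Section IV identifies the optimum and shows why single-variable rules miss it. Section V proves convergence of the two-variable rule, using estimates collected in the Appendix. Section VI discusses the scope of the results.

## II. Main results

Our benchmark is the information $I^*$ that the entire past of the noisy input contains about the present stimulus. No circuit driven by that input can exceed it, whatever its size, nonlinearity or plasticity. Among stationary Gaussian stimuli with continuous, nonsingular covariance, a linear network can attain $I^*$ exactly when the stimulus is Markov. The optimal connectivity is then unique (Proposition 1).

Ordinary pair-based plasticity cannot find this connectivity. If a slow rule with one variable per connection has the optimum as a fixed point over an open range of isotropic stimuli, it also has suboptimal fixed points arbitrarily close to it (Theorem 2).

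Our main result is that a second variable per connection suffices (Theorem 3). Each neuron predicts its own input from the activity of the network. The prediction error modifies the recurrent weights on one timescale and the predictive weights on a slower one. With a fixed learning schedule and two safeguards, this rule reaches $I^*$ for every nonsingular Gaussian stimulus covered by Proposition 1 for which some linear network does.

## III. Model

We measure time in units of the neural timescale. The activities $x\in\mathbb R^N$ obey

$$
dx=-Jx\,dt+dy,\qquad dy=s\,dt+\Sigma^{1/2}dW. \tag{1}
$$

Here $J$ is the diagonal matrix of decay rates minus the connectivity matrix. The external current $dy$ is the sum of the stimulus $s$ and white noise with covariance $\Sigma\succ0$. This is the $N$-population version of the dynamics in Ref. [2], with no sign constraint on the couplings.

The stimulus is the stationary solution of

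$$
ds=-\Gamma s\,dt+Q^{1/2}dW'. \tag{2}
$$

The Brownian motions $W$ and $W'$ are independent, $Q\succeq0$, and $\Gamma$ is *stable*, meaning that its eigenvalues have positive real parts. We write $S$ for the covariance of $s_t$. A scalar stimulus projected along a fixed direction corresponds to $S$ of rank one. We do not require the stimulus to be slower than the neurons.

Let $\mathcal Y_t$ be the history of the increments of $y$ up to time $t$, and let $\hat s_t=\mathbb E[s_t\mid\mathcal Y_t]$. We use the following standard facts [4,16]. The covariance $P$ of $s_t-\hat s_t$ is the unique positive semidefinite solution of

$$
\Gamma P+P\Gamma^{\mathsf T}+P\Sigma^{-1}P=Q. \tag{3}
$$

It is continuous and nondecreasing in $Q$, and $P\succ0$ whenever $S\succ0$. The innovation $d\nu=dy-\hat s\,dt$ defines a $\mathcal Y_t$-Brownian motion with covariance $\Sigma$, and

$$
d\hat s=-\Gamma\hat s\,dt+G\,d\nu,\qquad G=P\Sigma^{-1}. \tag{4}
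$$

The information limit is

$$
I^*=I(s_t;\mathcal Y_t)=I(s_t;\hat s_t),
$$

which equals $\frac12\log(\det S/\det P)$ when $S\succ0$. By data processing, it bounds the information in any state computed from the input history and independent randomness.

We now define the plasticity rule. Besides $J_{ij}$, the connection $j\to i$ carries a predictive weight $K_{ij}$, which does not enter Eq. (1). Each neuron keeps a prediction error and a trace of its own activity:

$$
de_i=dy_i-\sum_jK_{ij}x_j\,dt,\qquad \eta\,d\bar x_i=(x_i-\bar x_i)\,dt .
$$

The weights evolve, in the Itô sense, as

$$
dJ_{ij}=-\eta\,x_j\,de_i,\qquad dK_{ij}=\eta\,(x_j-\bar x_j)\,de_i. \tag{5}
$$

Each update is a presynaptic factor times a postsynaptic one. No neuron observes the noiseless stimulus. Dendritic prediction errors [17] and differential Hebbian terms [18] are both established ingredients of learning models.

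Since $x-\bar x=\eta\,d\bar x/dt$, the weights $J$ evolve on the timescale $\eta^{-1}$ and the weights $K$ on the timescale $\eta^{-2}$. We start at $t=1$ and let the separation grow by setting

$$
\eta_t=t^{-1/2},\qquad \rho_t=\rho_0+\lfloor\log\log(t+2)\rfloor,\qquad X_t=e^{\sqrt{\log t}}. \tag{6}
$$

The last two quantities define two safeguards, in the spirit of the expanding truncations used in stochastic approximation [19].

1. **Synaptic scaling.** Each column of $K$ has Euclidean norm at most $\rho_t$, and each column of $J$ has norm at most $\rho_t^2$. A column at its bound is reflected radially, so the outgoing weights of one neuron are scaled together.
2. **Reset.** Whenever $|x|\ge X_t$, both $x$ and $\bar x$ are set to zero. This is the only network-wide signal.

The initial values are arbitrary and deterministic. The constant $\rho_0\ge1$ is any number for which the initial weights respect the bounds. Between resets, the system is a stochastic differential equation with locally Lipschitz coefficients and normal reflection in a convex domain, so it has a unique solution [20]. Resets cannot accumulate, because $y$ is continuous and $J$ is bounded on finite intervals.

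## IV. Optimal encoding and the limits of single-variable plasticity

### A. The optimal connectivity

For $S\succ0$, define

$$
T=\Gamma+G,\qquad J^*=G^{-1}TG,\qquad x^*=G^{-1}\hat s .
$$

Equation (3) can be rewritten as

$$
TP+PT^{\mathsf T}=Q+P\Sigma^{-1}P, \tag{7}
$$

so $T$ and $J^*$ are stable. By Eq. (4), $dx^*=-J^*x^*dt+dy$. Thus $x^*$ is the stationary activity of the network with couplings $J^*$, and it attains $I^*$.

**Proposition 1.**

(a) *Let $s$ be any centered, stationary, mean-square continuous Gaussian process, independent of $W$, with covariance $S\succ0$. The stationary network with a fixed stable $J$ attains $I(s_t;\mathcal Y_t)$ if and only if $s$ has the law of a process (2) and $J=J^*$.*

(b) *Fix $\Sigma$. A smooth family of connectivities with fewer than $N^2$ parameters contains $J^*$ only for a Lebesgue-null set of pairs $(\Gamma,Q)$ with $Q\succ0$.*

*Proof.* (a) Sufficiency was just shown. For necessity, note that $\mathrm{Cov}(s_t\mid x_t)$ is positive definite and dominates $\mathrm{Cov}(s_t\mid\mathcal Y_t)$. Equal information forces these matrices to coincide, so $\hat s=Lx$ for some matrix $L$.

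The innovation is a Brownian motion for this class of stimuli too, and $dx=-Bx\,dt+d\nu$ with $B=J-L$. Stationarity and $\Sigma\succ0$ make $B$ stable. For $r\ge0$,

$$
\mathbb E[s_{t+r}\mid\mathcal Y_t]=Le^{-Br}x_t .
$$

Multiply by $(y_t-y_{t-h})^{\mathsf T}/h$, take expectations, and let $h\downarrow0$. This gives

$$
\mathbb E[s_{t+r}s_t^{\mathsf T}]=Le^{-Br}H,\qquad H=\mathbb E[x_ts_t^{\mathsf T}]+\Sigma .
$$

At $r=0$ we obtain $S=LH$, so $L$ is invertible. The covariance function is therefore $e^{-\Gamma r}S$ with $\Gamma=LBL^{-1}$, which is that of Eq. (2).

Finally, $Lx$ and $\hat s$ are linear filters of $dy$ with kernels $Le^{-Jr}$ and $Ge^{-J^*r}$. Since $dy$ contains independent nondegenerate white noise, equal outputs require equal kernels. Hence $L=G$ and $J=J^*$.

(b) The family is a null subset of $\mathbb R^{N\times N}$. For fixed $P$, the map $\Gamma\mapsto J^*$ is affine and invertible. The exceptional pairs $(\Gamma,P)$ thus form a null set, and so does their image under the smooth map $(\Gamma,P)\mapsto(\Gamma,Q)$ given by Eq. (3). ∎

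For one neuron and $\Gamma=1/\tau_h$, the optimum is

$$
J^*=\sqrt{\tau_h^{-2}+2S/(\Sigma\tau_h)}. \tag{8}
$$

It lies strictly inside the stable region. It approaches the edge of stability as $\tau_h\to\infty$, which is the limit studied in Refs. [2,3].

### B. Unreachability by pair-based rules

Consider a rule whose only plastic variables are the couplings $J$. Suppose that its updates consist of a baseline term and products of two signals, activities or stimuli, at arbitrary lags. All coefficients may depend on $J$.

In the slow-plasticity limit, each product is replaced by its stationary mean. Because $x$ is a linear filter of the input, the resulting dynamics is affine in the stimulus covariance function $C_s(r)$:

$$
\dot J=f(J)+\int_{[0,\infty)}\mathcal K(J,dr)\,[C_s(r)]. \tag{9}
$$

Here $\mathcal K(J,\cdot)$ is a finite signed measure with values in the linear maps on matrices. We call every rule of the form (9) *pair-based*. The class includes per-connection versions of the Hebbian, anti-Hebbian and Oja rules of Ref. [2], as well as timing-dependent rules with integrable windows.

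**Theorem 2.** *Let $\Sigma=\mathbb 1$ and consider the stimuli $C_s(r)=ve^{-ar}\mathbb 1$. Suppose that $J^*$ is a fixed point of Eq. (9) for all $(a,v)$ in a nonempty open subset of $(0,\infty)^2$. Then, for each of these stimuli, Eq. (9) has suboptimal fixed points arbitrarily close to $J^*$. In particular, $J^*$ is not attracting.*

*Proof.* By Eq. (8), $J^*=j\mathbb 1$ with $j^2=a^2+2av$. At $J=j\mathbb 1$, the right side of Eq. (9) is $f(j\mathbb 1)+v\,k_j(a)$. The function $k_j$ is a Laplace transform and is analytic for $a>0$.

Take a stimulus in the open set, with parameters $(a_0,j_0)$. For all $(a,j)$ near this point, the hypothesis gives

$$
2a\,f(j\mathbb 1)+(j^2-a^2)\,k_j(a)=0 .
$$

For each such $j$, the identity extends analytically to all $a>0$. Setting $a=j$ gives $f(j\mathbb 1)=0$, and then $k_j\equiv0$. Hence every $j\mathbb 1$ near $j_0\mathbb 1$ is a fixed point for the chosen stimulus. By Proposition 1, only $j_0\mathbb 1$ is optimal. ∎

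## V. Two plasticity timescales for global information optimization

**Theorem 3.** *Let $N\ge1$, let $\Gamma$ be stable, and let $Q\succeq0$ and $\Sigma\succ0$. Run the network (1) with the rule (5), the schedule (6) and the two safeguards, from any initial condition.*

(a) *Almost surely,*

$$
K_t\to G,\qquad \frac1t\int_1^t|K_rx_r-\hat s_r|^2dr\to0 .
$$

*Moreover, $t^{-1}\int_1^tI(K_rx_r;s_r)\,dr\to I^*$.*

(b) *If $S\succ0$, then almost surely both safeguards stop acting after a finite time, and*

$$
\|J_t-J^*\|+\|K_t-G\|+|x_t-x^*_t|=O(t^{-\gamma})
$$

*for some $\gamma>0$ depending only on $\Sigma$. Moreover,*

$$
\lim_{t\to\infty}I(x_t;s_t)=I^* .
$$

We write $f_t=\tilde O(t^\kappa)$ if, almost surely, $|f_t|=O(t^{\kappa+\iota})$ for every $\iota>0$. The positive constants $c,C$ may change from line to line and may depend on the model parameters and the sample path, but not on time. Set

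$$
\varepsilon=\hat s-Kx,\qquad u=x-\bar x ,
$$

so that $de=\varepsilon\,dt+d\nu$. Lemma A2 gives

$$
x,\ \bar x,\ J,\ K,\ \hat s,\ \varepsilon=\tilde O(1),\qquad u=\tilde O(t^{-1/4}). \tag{10}
$$

Apart from reflection, the drift and diffusion coefficients of $J$ are therefore $\tilde O(t^{-1/2})$, and those of $K$ are $\tilde O(t^{-3/4})$.

### A. A Lyapunov function for activity and plasticity

We follow the classical strategy of adaptive control, adding weighted parameter errors to a quadratic state error [21]. Two features are specific to our setting. First, the Riccati equation supplies the dissipation that is usually assumed through a positive-real condition. Second, $J$ must be compared with a target that moves with $K$, which is why $K$ is made slower.

To include singular $S$, let $P_\theta$ solve Eq. (3) with $Q+\theta\mathbb 1$ in place of $Q$. We take $\theta>0$ in general, and allow $\theta=0$ when $S\succ0$. In Subsections A and B, the symbols $P,G,T$ refer to $P_\theta$, and $P_0,G_0$ denote the true error covariance and gain.

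Define $(a,b)=a^{\mathsf T}P^{-1}b$. Equation (7) and the definition of $G$ give

$$
(a,Ta)\ge\tfrac12a^{\mathsf T}\Sigma^{-1}a,\qquad (a,Gb)=a^{\mathsf T}\Sigma^{-1}b . \tag{11}
$$

Introduce

$$
\Delta=K-G,\qquad \Theta=J-G^{-1}TK,\qquad \chi=\varepsilon+\Delta u=\hat s-K\bar x-Gu,
$$

and let $\Phi=\frac12\operatorname{tr}(\Delta^{\mathsf T}P^{-1}\Delta)$. The Lyapunov function is

$$
V=\tfrac12(\chi,\chi)-\tfrac12(\Delta u,\Delta u)+\tfrac{\sqrt t}{2}\operatorname{tr}(\Theta^{\mathsf T}\Sigma^{-1}\Theta)+t\,\Phi . \tag{12}
$$

By Eq. (10), $V\ge t\Phi-\tilde O(t^{-1/2})$.

*Drift.* Equation (4) can be written as $d\hat s=-T\hat s\,dt+G\,dy+(G_0-G)\,d\nu$. Between resets, $dy=dx+Jx\,dt$ and $du=dx-\sqrt t\,u\,dt$. Hence

$$
d\chi=\big(-T\varepsilon+G\Theta x-\sqrt t\,\Delta u\big)dt+(G_0-G)\,d\nu-(dK)\,\bar x .
$$

Apply Itô's formula, leaving reflection aside for the moment. Up to errors $\tilde O(t^{-1/4})$, the four terms of Eq. (12) have the respective drifts

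$$
\begin{aligned}
&-(\varepsilon,T\varepsilon)+\varepsilon^{\mathsf T}\Sigma^{-1}\Theta x-\sqrt t\,(\varepsilon,\Delta u)-\sqrt t\,(\Delta u,\Delta u)+q_\theta,\\
&\sqrt t\,(\Delta u,\Delta u)-\tfrac12\operatorname{tr}(\Delta^{\mathsf T}P^{-1}\Delta\Sigma),\\
&-\varepsilon^{\mathsf T}\Sigma^{-1}\Theta x,\\
&\sqrt t\,(\varepsilon,\Delta u)+\Phi ,
\end{aligned} \tag{13}
$$

where

$$
q_\theta=\tfrac12\operatorname{tr}\!\big[\Sigma^{-1}(P-P_0)P^{-1}(P-P_0)\big]\le\tfrac12\operatorname{tr}\!\big[\Sigma^{-1}(P-P_0)\big].
$$

The inequality uses $0\preceq P-P_0\preceq P$. In particular, $q_0=0$ and $q_\theta\to0$ as $\theta\to0$.

The omitted terms are of three kinds:

- Products of $u$ with $\tilde O(1)$ quantities are $\tilde O(t^{-1/4})$.
- The drift of $K$ enters the first three terms with weight at most $\tilde O(\sqrt t)$, contributing $\tilde O(t^{-1/4})$.
- All remaining Itô corrections, and the derivative of the prefactor $\sqrt t$, contribute $\tilde O(t^{-1/2})$.

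On adding the lines of Eq. (13), the terms containing $\Theta x$ or $\Delta u$ cancel. With $\sigma=\min\{\lambda_{\min}(\Sigma),1/4\}$, the drift of $V$ is at most

$$
-\tfrac12\varepsilon^{\mathsf T}\Sigma^{-1}\varepsilon+(1-\sigma)\Phi+q_\theta+\tilde O(t^{-1/4}).
$$

This calculation requires neither stability of $J$ nor invertibility of $K$.

*Noise.* The martingale part of $V$ has integrand $\tilde O(t^{1/4})$. By Lemma A1, applied on dyadic intervals, it is $\tilde O(t^{3/4})$.

*Scaling.* Reflection changes a column $J_j$ by $-J_j\,d\ell$, with $d\ell\ge0$, when $|J_j|=\rho_t^2$. Its contribution to $dV$ is

$$
-\sqrt t\,J_j^{\mathsf T}\Sigma^{-1}\big(J_j-G^{-1}TK_j\big)d\ell\le-\sqrt t\,\big(c\rho_t^4-C\rho_t^3\big)d\ell .
$$

Reflection of a column of $K$ contributes at most $\big[-t(c\rho_t^2-C\rho_t)+\tilde O(\sqrt t)\big]d\ell$. Both contributions are nonpositive for large $t$.

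*Resets.* After a reset at time $t_k$, we have $\chi=\hat s$ and $u=0$. The jump of $V$ is therefore at most $C(1+|\hat s_{t_k}|^2)$, however large the activity was.

Integrating, and absorbing an initial time interval into the constants, we obtain

$$
t\Phi_t+\frac12\int_1^t\varepsilon^{\mathsf T}\Sigma^{-1}\varepsilon\,dr\le(1-\sigma)\int_1^t\Phi\,dr+\mathcal E_t, \tag{14}
$$

with the nonnegative error

$$
\mathcal E_t=q_\theta t+C\sum_{t_k\le t}\big(1+|\hat s_{t_k}|^2\big)+\tilde O(t^{3/4}).
$$

### B. Convergence of the predictive weights

Let $F_t=\int_1^t\Phi\,dr$. Equation (14) implies $(t^{\sigma-1}F_t)'\le t^{\sigma-2}\mathcal E_t$. Integrating and substituting back gives

$$
\Phi_t+\frac1{2t}\int_1^t\varepsilon^{\mathsf T}\Sigma^{-1}\varepsilon\,dr\le\frac{\mathcal E_t}{t}+t^{-\sigma}\int_1^tr^{\sigma-2}\mathcal E_r\,dr . \tag{15}
$$

Even an unstable network needs a long time to grow from zero to $X_t$. Lemma A3 turns this into the bound $O(t(\log t)^{-1/5})$ for the sum over resets. The right side of Eq. (15) is thus at most

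$$
(1+\sigma^{-1})\,q_\theta+O\big((\log t)^{-1/5}\big). \tag{16}
$$

We also have $\|K-G\|^2\le2\|P\|\Phi$. Letting $t\to\infty$, and then $\theta\to0$ along a sequence, proves the almost sure statements in part (a).

By bounded convergence, the time average of $\mathbb E\min\{1,|\varepsilon_t|\}$ tends to zero. Hence $\varepsilon_t\to0$ in probability along a set of times of density one. Along this set, $(K_tx_t,s_t)$ converges in law to the stationary pair $(\hat s,s)$. Mutual information is lower semicontinuous under convergence in law, and $0\le I(K_tx_t;s_t)\le I^*$. This completes part (a).

### C. Convergence of the recurrent weights

Now assume $S\succ0$ and take $\theta=0$. Equation (16) gives $\|\Delta_t\|=O((\log t)^{-1/10})$, so

$$
\rho_t^k\sup_{r\ge t/2}\|\Delta_r\|\to0\quad\text{for every }k . \tag{17}
$$

Set

$$
\delta=x^*-x,\qquad E=J-J^*,\qquad D=\operatorname{tr}(E^{\mathsf T}\Sigma^{-1}E).
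$$

Then $\varepsilon=G\delta-\Delta x$, and between resets

$$
\dot\delta=-J^*\delta+Ex=-J\delta+Ex^* . \tag{18}
$$

Consider $U=\frac12(G\delta,G\delta)+\frac{\sqrt t}2D$. Using $GJ^*=TG$ and Eq. (11), its drift is

$$
-(G\delta,TG\delta)+(\Delta x)^{\mathsf T}\Sigma^{-1}Ex+\tilde O(t^{-1/2}).
$$

By Eqs. (11) and (17), for large $t$ this is at most

$$
-c|\delta|^2+C\rho_t^2\|\Delta\|\,|x^*|^2+\tilde O(t^{-1/2}).
$$

The martingale part of $U$ has integrand $\tilde O(1)$. Scaling eventually decreases $U$, as before. So do resets, because they replace a vector $\delta$ of norm at least $X_t-|x^*|$ by $x^*=O(\sqrt{\log t})$.

Let $\langle\cdot\rangle$ denote the time average over $[t,t+t^{1/4}]$. Lemma A4 shows that an error in the couplings is always visible in the activity:

$$
\langle|\delta|^2\rangle\ge c\rho_t^{-4}D_t-\tilde O(t^{-1/4}),\qquad \langle|x^*|^2\rangle\le C .
$$

Integrate $dU$ over this window. The martingale increment is $\tilde O(t^{1/8})$ by Lemma A1, and $U=\frac{\sqrt t}2D+\tilde O(1)$. Therefore

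$$
D_{t+t^{1/4}}\le(1-a_t)D_t+a_tb_t,
$$

where

$$
a_t=c\,t^{-1/4}\rho_t^{-4},\qquad b_t=C\rho_t^6\sup_{r\ge t}\|\Delta_r\|+\tilde O(t^{-1/8}).
$$

Iterate over consecutive windows from $t/2$ to $t$. The coefficients $a$ sum to at least $c\sqrt t\,\rho_t^{-4}$, whereas $D\le C\rho_t^4$ throughout. Within the last, incomplete window, $D$ changes by $\tilde O(t^{-1/8})$, again by Lemma A4. Hence

$$
D_t\le C\rho_t^6\sup_{r\ge t/2}\|\Delta_r\|+\tilde O(t^{-1/8}). \tag{19}
$$

Together with Eq. (17), this proves $J_t\to J^*$. Both weight matrices converge while their bounds diverge, so scaling eventually stops.

Write $|\delta|_*=(G\delta,G\delta)^{1/2}$. Once $J_t$ is close to $J^*$, Eqs. (11) and (18) give, between resets,

$$
\frac{d}{dt}|\delta|_*\le-c|\delta|_*+C\|E\|\,|x^*| . \tag{20}
$$

A reset sets $\delta=x^*$. Thus $\delta$, and with it $x$, is $O(\sqrt{\log t})$. This is eventually smaller than $X_t$, so resets stop as well.

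It follows that $\mathcal E_t=\tilde O(t^{3/4})$, and Eq. (15) improves to $\Phi_t=\tilde O(t^{-\sigma})$. Equations (19) and (20) then show that $E$ and $\delta$ are $\tilde O(t^{-\sigma/4})$. This proves the stated rate for every $\gamma<\sigma/4$.

Finally, $(x_t,s_t)$ converges in law to the stationary pair $(x^*,s)$. Lower semicontinuity and data processing give $I(x_t;s_t)\to I^*$. This completes the proof of Theorem 3. ∎

## VI. Discussion

The need to tune plasticity to the input, seen in Ref. [2], reflects a general obstruction. In the setting of Theorem 2, no choice of learning window or weight dependence lets a single-variable pair-based rule make the optimum attracting across stimuli. A second variable per connection removes the obstruction. For nonsingular Gauss–Markov stimuli, no unreachable phase remains, and the limit is optimal among all causal encoders.

The two timescales have different roles. The faster recurrent plasticity works to decorrelate the prediction error from the present activity. The slower predictive plasticity works to decorrelate it from recent changes in activity. Neither requires the gradient of the mutual information. Their contributions cancel the indefinite terms in Eq. (13) because the optimal gain has the form $P\Sigma^{-1}$, although no neuron is given either matrix.

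The theorem has clear limits. It is asymptotic, and we have not optimized its rate or bounded the duration of the initial transient. The proof uses the decreasing learning rate and both safeguards, and we do not know whether the reset can be dropped. For singular stimulus covariance, we prove optimality of the readout on time average, but not convergence of the recurrent weights. The couplings are effective interactions and need not obey Dale's principle.

Finally, our stimuli are Gaussian, whereas those of Ref. [2] jump between discrete levels. Their optimal filter is nonlinear, and fast plasticity is a natural source of the required nonlinearity. It remains open whether fast plasticity, combined with the two slower processes studied here, can reach the information limit when both the levels and the switching rates are unknown.

## Appendix: Pathwise estimates

**Lemma A1.** *Let $H=\tilde O(t^\kappa)$ be a locally bounded predictable process, and let $M=\int H\,d\nu$. For each $\beta\in(0,1]$,*

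$$
\sup_{0\le r\le t^\beta}|M_{t+r}-M_t|=\tilde O(t^{\kappa+\beta/2}).
$$

*Proof.* A Brownian motion $w$ almost surely satisfies

$$
|w_q-w_p|\le C\sqrt{(1+q-p)\log(2+q)}\qquad(0\le p\le q).
$$

This follows from Gaussian tails and the Borel–Cantelli lemma, applied to integer endpoints and to oscillations on unit intervals. For $\kappa=0$, write each component of $M$ as a time-changed Brownian motion. Its clock is $\tilde O(t)$ and advances by $\tilde O(t^\beta)$ on the window, which gives the claim. For general $\kappa$, apply this to $\int r^{-\kappa}dM_r$ and integrate by parts. ∎

**Lemma A2.** *Almost surely, $s_t$, $\hat s_t$ and the oscillation of $y$ on $[t,t+1]$ are $O(\sqrt{\log t})$. The bounds (10) hold.*

*Proof.* The suprema of these Gaussian processes over unit intervals have Gaussian tails, uniformly in $t$. Borel–Cantelli gives the first claim. The safeguards then give every bound in Eq. (10) except the one on $u$.

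Between resets,

$$
du=-\sqrt t\,u\,dt+(\hat s-Jx)\,dt+d\nu .
$$

Let $v$ solve $dv=-\sqrt t\,v\,dt+d\nu$ with $v_1=0$. Then $v_t=e^{-g_t}\int_1^te^{g_r}d\nu_r$, where $g_t=\frac23t^{3/2}$. The integral has variance of order $e^{2g_t}/\sqrt t$, so the law of the iterated logarithm gives $v=O(t^{-1/4}\sqrt{\log t})$.

The difference $u-v$ solves an ordinary differential equation with decay rate $\sqrt t$ and forcing $\tilde O(1)$. It restarts from $-v$ at each reset. Hence $u=\tilde O(t^{-1/4})$. ∎

**Lemma A3.** *Almost surely, every sufficiently late reset, at time $t$, has two properties. It occurs at least $c\sqrt{\log t}/\rho_t^2$ after the previous one. It is preceded by an interval of length $c/\rho_t^2$ on which $|x|\ge X_t/3$. Moreover,*

$$
\sum_{t_k\le t}\big(1+|\hat s_{t_k}|^2\big)=O\big(t(\log t)^{-1/5}\big).
$$

*Proof.* Up to time $t$, we have $\|J\|\le R=\sqrt N\rho_t^2$. The increments of $y$ over intervals of length at most one are bounded by some $Z=O(\sqrt{\log t})$, with $Z\ge1$.

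On a reset-free interval that starts at $r$ and has length at most $1/(2R)$, Eq. (1) gives

$$
\sup|x|\le|x_r|+Z+\tfrac12\sup|x| .
$$

Thus $|x|+2Z$ at most doubles on such an interval. Growth from $0$ to $X_t$ requires at least $\log_2(X_t/2Z)$ doublings, which proves the first property. The same inequality gives $|x|\ge X_t/2-Z$ during the last $1/(2R)$ units of time, which proves the second.

The number of resets up to time $t$ is therefore $n_t=O(t\rho_t^2/\sqrt{\log t})$, and eventually each unit interval contains at most one. By the ergodic theorem,

$$
\sum_{n\le t}\ \sup_{[n,n+1]}\big(1+|\hat s|^2\big)^2=O(t).
$$

Cauchy–Schwarz bounds the sum over resets by $O(\sqrt{t\,n_t})=O(t\rho_t(\log t)^{-1/4})$, which implies the claim. ∎

**Lemma A4.** *Assume $S\succ0$ and use the notation of Section V C. On the window $[t,t+t^{1/4}]$, the matrix $J$ changes by $\tilde O(t^{-1/8})$. For large $t$, we have $\langle|x^*|^2\rangle\le C$ and*

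$$
\|E_t\|\le C\rho_t^2\,\langle|\delta|^2\rangle^{1/2}+\tilde O(t^{-1/8}). \tag{A1}
$$

*Proof.* Apply Itô's formula in $r$ to the squared Frobenius norm $\|J_r-J_t\|^2$. Reflection decreases it, because $J_t$ belongs to all later constraint sets and these are convex. The drift is $\tilde O(t^{-1/2})$. The stochastic integral is a combination, with coefficients $\tilde O(1)$, of increments of $\int\eta\,(Jx)^{\mathsf T}d\nu$ and $\int\eta\,d\nu\,x^{\mathsf T}$. Lemma A1 gives $\|J_r-J_t\|^2=\tilde O(t^{-1/4})$ on the window.

Next, $dx^*=-Bx^*dt+d\nu$ with the stable matrix $B=G^{-1}\Gamma G$. The covariance $C_*$ of $x^*$ solves $BC_*+C_*B^{\mathsf T}=\Sigma$ and is positive definite. Averaging Itô's formula for $x^*x^{*\mathsf T}$ over the window, and using Lemma A1, gives

$$
\langle x^*x^{*\mathsf T}\rangle=C_*+\tilde O(t^{-1/8}).
$$

In particular, $\langle|x^*|^2\rangle\le C$.

Now average Itô's formula for $\delta x^{*\mathsf T}$. By Eq. (18) and the two estimates above,

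$$
E_tC_*=\big\langle J\delta x^{*\mathsf T}+\delta x^{*\mathsf T}B^{\mathsf T}\big\rangle-t^{-1/4}\sum_k x_{t_k^-}\,x_{t_k}^{*\mathsf T}+\tilde O(t^{-1/8}),
$$

where the sum runs over the resets in the window. By Cauchy–Schwarz, the first term is at most $C\rho_t^2\langle|\delta|^2\rangle^{1/2}$.

By Lemma A3, each reset is preceded by an interval of length $c/\rho_t^2$ on which $|\delta|\ge X_{t_k}/4$. These intervals are disjoint, and all except possibly the first lie in the window. Since $\rho_t^2|x^*_t|/X_t\to0$, the size $X_{t_k}|x^*_{t_k}|$ of each summand is eventually at most the integral of $|\delta|^2$ over its interval. The reset term is therefore at most $\langle|\delta|^2\rangle+\tilde O(t^{-1/4})$.

If $\langle|\delta|^2\rangle\le1$, these bounds prove Eq. (A1). Otherwise Eq. (A1) follows from $\|E_t\|\le C\rho_t^2$. ∎
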